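\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dom}{\mathrel{\vartriangleright}}
\newcommand{\ndom}{\ntriangleright}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Generalized Multi-cover Inequalities for Multiple Knapsack Sets:\\ Optimality and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all the cutting-planes that follow from a family of covers and an arrangement of the knapsack weights into chains. Del Pia, Linderoth and Zhu proved that, in a totally-ordered multiple knapsack set, special families of covers called multi-covers yield valid inequalities whose coefficients obey a recursive rule. Our \emph{generalized multi-cover inequalities} are defined for every multiple knapsack set, every family of covers and every coefficient vector. They have three main properties. First, they imply all multi-cover inequalities, and they include facets that are not (extended) multi-cover inequalities of any multi-cover. Second, when no cover in the family dominates another, they are best possible. Third, for a multi-cover with $k$ covers on $n$ items, the entire class has an extended formulation of size $O(kn^3)$ and can be separated in polynomial time. For $k$ arbitrary covers we show that the worst-case formulation size is $2^{\Theta(k)}$, up to a polynomial in $n$. We also prove that recognizing multi-covers is coNP-complete, which settles a conjecture of the same authors.
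\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the cutting-planes that can be deduced from several covers at once. Consider a \emph{0-1 multiple knapsack set}
\[
K=\{x\in\{0,1\}^n \mid Ax\le b\},\qquad [A,b]\in\Z_+^{m\times(n+1)}.
\]
A set $C\subseteq\{1,\dots,n\}$ is a \emph{cover} for $K$ if its incidence vector is not in $K$. Each cover gives the \emph{cover inequality} $\sum_{j\in C}x_j\le |C|-1$. Ways of strengthening the inequality of a single cover have been studied since \cite{Balas75,HJP,Wolsey}; see \cite{survey} for a survey.

Del Pia, Linderoth and Zhu \cite{DLZ} showed how to combine several covers. They assume that $K$ is a \emph{totally-ordered multiple knapsack set (TOMKS)}, meaning that $A_{\cdot1}\ge\dots\ge A_{\cdot n}$, and that the covers satisfy a comparability condition, in which case they form a \emph{multi-cover}. A recursive rule then produces the \emph{multi-cover inequalities (MCIs)}. Their main theorem \cite[Theorem~1]{DLZ} states that MCIs are valid for $\conv(K)$, and \cite[Theorem~2]{DLZ} strengthens them to \emph{extended MCIs (E-MCIs)}. These inequalities use only the covers and the order of the columns, and yet they need not be aggregation cuts. It is natural to ask what else follows from the same information, and whether all of it can be used efficiently.

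We answer both questions in a wider setting. Partition $\{1,\dots,n\}$ into intervals, called \emph{blocks}. We say that $K$ is \emph{block-ordered} if $A_{\cdot i}\ge A_{\cdot j}$ whenever $i<j$ lie in the same block. A TOMKS is the case of one block. After relabelling, every multiple knapsack set is block-ordered with respect to any partition of its columns into chains.

Given any family of $k$ covers and any $\alpha\in\R^n$, Algorithm~\ref{alg:gmci} computes a valid inequality $\alpha^Tx\le\beta^*(\alpha)$, which we call a \emph{generalized MCI (G-MCI)}. Our main result, Theorem~\ref{thm:main}, shows that every MCI is implied by the G-MCI with the same left-hand side. If no cover in the family dominates another, then $\beta^*(\alpha)$ is the least right-hand side that is valid for all block-ordered sets with these covers. No procedure that uses only the covers and the order within the blocks can therefore do better. All the G-MCIs of the family are enforced by one linear system of size $O((k+e)n^3)$. Here $e$ counts the maximal sets that violate the comparability condition, so $e=0$ exactly for multi-covers. Thus the multi-cover condition is not needed for validity, but it guarantees a description of polynomial size.

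We also locate the limits of this approach. For $k$ arbitrary covers the best possible relaxation has an extended formulation of size $O(2^kn^2)$, and size $2^{\Omega(k)}$ can be necessary even for a TOMKS (Theorem~\ref{thm:size}). If the chains are replaced by an arbitrary partial order, then computing the best right-hand side is NP-hard for a single cover (Proposition~\ref{prop:poset}). Finally, it was conjectured in \cite[Section~5]{DLZ} that recognizing multi-covers is NP-hard. We prove that this problem is coNP-complete (Theorem~\ref{thm:conp}).

With one block, the dominance relation that we use is the classical shift order of regular Boolean functions and games \cite{HJP,PR}. Laurent and Sassano \cite{LS} characterized the knapsacks for which cover inequalities give the convex hull. Hojny and Roy \cite{HR} gave a compact formulation for a class of lifted cover inequalities that are equivalent under exchanging items of equal weight. Turning a dynamic program or a decision diagram into a linear formulation or a separation routine is standard \cite{MRC,BBEW}. The difficulty here is to find a small dynamic program, since the obvious one has $2^k$ states for each partial count. Lemmas~\ref{lem:residual} and~\ref{lem:ordered} overcome it.

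The remaining sections are organized as follows. Section~\ref{sec:dominance} proves the facts about dominance that we need. Section~\ref{sec:gmci} defines the G-MCIs, proves the main theorem and gives examples. Section~\ref{sec:facet} treats facets and formulation size, and Section~\ref{sec:sep} treats separation and recognition. Some proofs from these last two sections are in the appendices.

\paragraph{Notation.}
We write $[n]:=\{1,\dots,n\}$. For $S\subseteq[n]$ and $x\in\R^n$, the incidence vector of $S$ is $\chi^S$, and $x(S):=\sum_{i\in S}x_i$. The blocks are fixed throughout, and $I_t$ is the set of indices $i\le t$ in the block of $t$. An \emph{extended formulation} of a polytope $P$ is a linear system whose solution set is mapped onto $P$ by an affine map. Its \emph{size} is its number of inequalities. Statements of \cite{DLZ} are numbered as in the arXiv version.

\section{A Blockwise Dominance Relation}
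\label{sec:dominance}

In this section we extend the dominance relation of \cite{DLZ} to several blocks and prove three lemmas about it.

\begin{definition}[Dominance]
The \emph{profile} of $S\subseteq[n]$ is the function $p_S(t):=|S\cap I_t|$ on $[n]$. We say that $S$ \emph{dominates} $T$, and write $S\dom T$, if $p_S\ge p_T$. It does so \emph{strictly} if moreover $S\ne T$. An index $t$ with $p_S(t)<p_T(t)$ is a \emph{witness of $S$ against $T$}.
\end{definition}

Dominance is a partial order. We have $S\dom T$ if and only if there is an injection $f:T\to S$ with $f(i)\in I_i$ for all $i\in T$. Indeed, such an injection maps $T\cap I_t$ into $S\cap I_t$. Conversely, if $p_S\ge p_T$, then in each block we can send the $j$-th least element of $T$ to the $j$-th least element of $S$. For one block we thus recover \cite[Definition~1]{DLZ}.

For a family $\C=\{C_1,\dots,C_k\}$ of nonempty subsets of $[n]$, let
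\[
X(\C):=\{\chi^S \mid S\ndom C_h \text{ for all } h\in[k]\},\qquad P(\C):=\conv(X(\C)).
\]
The first lemma shows that $P(\C)$ is the strongest convex relaxation that can be deduced from the covers and the order within the blocks.

\begin{lemma}
\label{lem:union}
The set $X(\C)$ is the union of all block-ordered multiple knapsack sets for which every member of $\C$ is a cover.
\end{lemma}

\begin{proof}
Let $K$ be such a set. If $S\dom C_h$, the injection above gives $A\chi^S\ge A\chi^{C_h}$, so $S$ is a cover. Hence $K\subseteq X(\C)$. Conversely, let $\chi^S\in X(\C)$, and let $t_h$ be a witness of $S$ against $C_h$. The constraints $x(I_{t_h})\le p_{C_h}(t_h)-1$, $h\in[k]$, define a block-ordered multiple knapsack set that contains $\chi^S$ and no $\chi^{C_h}$.
\end{proof}

For the rest of this section, fix disjoint sets $C_0,U\subseteq[n]$. Later, $C_0$ will be the common part of the covers, and $U$ the set on which they differ. The next lemma replaces a subset of $[n]$ by a subset of $U$ that behaves in the same way towards all the covers.

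\begin{lemma}
\label{lem:residual}
For every $S\subseteq[n]$ with $S\dom C_0$, there is a unique set $\tau(S)\subseteq U$ such that, for all $T\subseteq U$,
\[
S\dom C_0\cup T \iff \tau(S)\dom T .
\]
Moreover, $\tau(C_0\cup T)=T$ for $T\subseteq U$, and $S\dom S'\dom C_0$ implies $\tau(S)\dom\tau(S')$.
\end{lemma}

\begin{proof}
A function is the profile of a subset of $U$ exactly when, starting from $0$ before each block, it increases by $0$ or $1$ at each index of $U$ and by $0$ at every other index. Such functions are closed under pointwise maximum and minimum. Now $S\dom C_0\cup T$ means $p_T\le p_S-p_{C_0}$, and $T=\emptyset$ satisfies this. The pointwise maximum of all profiles $p_T\le p_S-p_{C_0}$ with $T\subseteq U$ is therefore the profile of a set $\tau(S)$ with the required property. Uniqueness follows from antisymmetry, and the last two statements follow from the construction.
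\end{proof}

For $u\in U$ and $1\le s\le p_U(u)$, let $J_{u,s}$ consist of the $s$ largest elements of $U\cap I_u$. Every $s$-element subset of $U\cap I_u$ dominates $J_{u,s}$. Hence, for $T\subseteq U$,
\begin{equation}
\label{eq:J}
T\dom J_{u,s}\iff p_T(u)\ge s .
\end{equation}
The last lemma shows that a condition $L\dom\tau(S)$ can be checked in one pass through $S$, looking for one witness at a time.

\begin{lemma}
\label{lem:ordered}
Let $L\subseteq U$ and $U\setminus L=\{u_1,\dots,u_q\}$ with $u_1<\dots<u_q$. For $a\in[q]$, put $s_a:=p_L(u_a)+1$ and $B_a:=C_0\cup J_{u_a,s_a}$. For every $S\subseteq[n]$ the following are equivalent:
\begin{enumerate}
\item[(a)] either $S\ndom C_0$, or $L\dom\tau(S)$;
\item[(b)] $S$ dominates none of $B_1,\dots,B_q$;
\item[(c)] there are indices $t_1\le\dots\le t_q$ such that $t_a$ is a witness of $S$ against $B_a$ for every $a\in[q]$.
\end{enumerate}
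\end{lemma}

\begin{proof}
The sets $B_a$ are well defined, since $u_a\notin L$ gives $s_a\le p_U(u_a)$. A witness against $C_0$ is a witness against every $B_a$, so all three statements hold if $S\ndom C_0$. From now on we assume $g:=p_S-p_{C_0}\ge0$.

First, we show that (a) and (b) are equivalent. By Lemma~\ref{lem:residual} and \eqref{eq:J}, we have $S\dom B_a$ if and only if $p_{\tau(S)}(u_a)>p_L(u_a)$. So (a) implies (b). If (a) fails, then the least $t$ with $p_{\tau(S)}(t)>p_L(t)$ lies in $\tau(S)\setminus L$. It is therefore some $u_a$, and (b) fails.

Clearly (c) implies (b), so it remains to derive (c) from (b). Put $r_a:=p_U(u_a)-s_a=p_{U\setminus L}(u_a)-1$. The profile of $J_{u_a,s_a}$ equals $\max\{0,\min\{s_a,p_U(t)-r_a\}\}$ on the block of $u_a$, and it is zero elsewhere. Since $g\ge0$, an index $t$ is a witness against $B_a$ if and only if it lies in the block of $u_a$ and
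\begin{equation}
\label{eq:witness}
g(t)<\min\{s_a,\;p_U(t)-r_a\}.
\end{equation}
Let $w_a$ be the least witness against $B_a$, and let $t_a:=\max\{w_1,\dots,w_a\}$. Then $t_1\le\dots\le t_q$, and we claim that $t_a$ is a witness against $B_a$.

We may assume that $t_a=w_j>w_a$ for some $j<a$. The blocks are intervals, and we have both $u_j<u_a$ and $w_j>w_a$. So these four indices lie in one block, which gives $r_j\le r_a$ and $p_U(w_a)\le p_U(w_j)$. By \eqref{eq:witness},
\[
g(w_a)<p_U(w_a)-r_a\le p_U(w_a)-r_j .
\]
But $w_a$ is not a witness against $B_j$, because $w_a<w_j$. Hence $g(w_a)\ge s_j>g(w_j)$, and
\[
g(w_j)<g(w_a)<\min\{s_a,\;p_U(w_a)-r_a\}\le\min\{s_a,\;p_U(w_j)-r_a\}.
\]
By \eqref{eq:witness}, the index $t_a=w_j$ is a witness against $B_a$.
\end{proof}

\section{Generalized Multi-cover Inequalities}
\label{sec:gmci}

In this section $K$ is a block-ordered multiple knapsack set, and $\C=\{C_1,\dots,C_k\}$ is a family of $k\ge1$ covers for $K$. We put
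\[
C_0:=\bigcap_{h=1}^k C_h,\qquad C:=\bigcup_{h=1}^k C_h,\qquad U:=C\setminus C_0,\qquad D_h:=C_h\setminus C_0 .
\]
Following \cite{DLZ}, we call $\{D_1,\dots,D_k\}$ the \emph{discrepancy family} of $\C$.

\begin{definition}[Exceptional set]
A set $T\subseteq U$ is \emph{exceptional} if it neither dominates nor is dominated by any $D_h$. We denote by $\E$ the family of dominance-maximal exceptional sets, and we put $e:=|\E|$. The family $\C$ is a \emph{multi-cover} if $e=0$.
\end{definition}

For one block, this is the notion of multi-cover in \cite[Definition~3]{DLZ}.

\begin{definition}[Irredundant family]
The family $\C$ is \emph{irredundant} if none of its members dominates another.
\end{definition}

Deleting a member that dominates another does not change $X(\C)$. So every family can be made irredundant without losing information, although $e$ may increase.

We next recall the properties of MCIs. Let $K$ be a TOMKS and let $\C$ be a multi-cover. Every MCI $\alpha^Tx\le\beta$ produced by \cite[Algorithm~1]{DLZ} has $\alpha\in\Z_+^n$ with support $C$, and it satisfies the following conditions.
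\begin{enumerate}
\item[(M1)] If $h\in[k]$, $i\in D_h$, $\ell\in U\setminus D_h$ and $i<\ell$, then $\alpha_i>\alpha_\ell$.
\item[(M2)] For each $j\in C_0$ there is $h\in[k]$ such that $\alpha_j\ge\alpha_\ell$ for all $\ell\in U\setminus D_h$ with $\ell<j$, and $\alpha_j>\alpha(\{\ell\in U\setminus D_h\mid \ell>j\})$.
\item[(M3)] $\beta=\max_{h\in[k]}\alpha(C_h)-1$.
\end{enumerate}
An E-MCI is obtained from an MCI by giving certain nonnegative integer coefficients to the variables outside $C$.

Our inequalities are computed on one acyclic network $\mathcal N_L$ for each $L\in\{D_1,\dots,D_k\}\cup\E$. Let $B_1,\dots,B_q$ be the sets that Lemma~\ref{lem:ordered} associates with $L$. The nodes of $\mathcal N_L$ are the integer tuples $(t,c,a,z)$ with $0\le c\le t\le n$, $0\le a\le q$ and $z\in\{0,1\}$. For $t\in[n]$ and $\xi\in\{0,1\}$, an arc with \emph{index} $t$ and \emph{label} $\xi$ leads from $(t-1,c,a,z)$ to $(t,c',a',z')$, where:
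\begin{itemize}
\item $c':=\xi$ if $t$ is the first index of its block, and $c':=c+\xi$ otherwise;
\item $a'$ is the largest number in $\{a,\dots,q\}$ such that $c'<p_{B_j}(t)$ for all $j$ with $a<j\le a'$;
\item $z':=1$ if $z=1$ or $c'<p_{C_0\cup L}(t)$, and $z':=0$ otherwise.
\end{itemize}
The \emph{start node} is $(0,0,0,0)$. A node $(n,c,a,z)$ is \emph{final} if $a=q$ and either $z=1$ or $L\in\E$.

\begin{algorithm}[H]
\caption{Generalized multi-cover inequality (G-MCI)}
\label{alg:gmci}
\hspace*{\algorithmicindent}\textbf{Input:} A family of covers $\C$, the family $\E$ (empty for a multi-cover), and $\alpha\in\R^n$.\\
\hspace*{\algorithmicindent}\textbf{Output:} A generalized multi-cover inequality.
\begin{algorithmic}[1]
\For{$L\in\{D_1,\dots,D_k\}\cup\E$}
\State Build $\mathcal N_L$, and give length $\xi\alpha_t$ to each arc with index $t$ and label $\xi$.
\State Let $\beta_L$ be the largest length of a path from the start node to a final node.
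\EndFor
\State Set $\beta^*(\alpha):=\max_L\beta_L$.
\State \Return the inequality $\alpha^Tx\le\beta^*(\alpha)$.
\end{algorithmic}
\end{algorithm}

The computation of $\E$ for other families is discussed in Section~\ref{sec:sep}. Each network has $O(n^3)$ nodes and arcs. For fixed $t$ and $c'$, all the values $a'$ are found in one scan over $a=q,q-1,\dots,0$. This gives the following bound.

\begin{observation}
\label{obs:time}
The networks have $O((k+e)n^3)$ nodes and arcs in total, and Algorithm~\ref{alg:gmci} uses $O((k+e)n^3)$ arithmetic operations.
\end{observation}

Each set $S\subseteq[n]$ determines a unique path in $\mathcal N_L$ that leaves the start node and has labels $\chi^S_1,\dots,\chi^S_n$. Its length is $\alpha(S)$. We say that $S$ is \emph{accepted} if this path ends in a final node for some $L$. Thus
\begin{equation}
\label{eq:beta}
\beta^*(\alpha)=\max\{\alpha(S)\mid S\text{ is accepted}\}.
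\end{equation}
The main theorem rests on the following description of the accepted sets.

\begin{proposition}
\label{prop:accepted}
A set $S\subseteq[n]$ is accepted if and only if one of the following holds:
\begin{enumerate}
\item[(A)] $S\ndom C_0$;
\item[(B)] $S\dom C_0$ and some $D_h$ strictly dominates $\tau(S)$;
\item[(C)] $S\dom C_0$ and some member of $\E$ dominates $\tau(S)$.
\end{enumerate}
In particular, every set dominated by an accepted set is accepted.
\end{proposition}

\begin{proof}
Fix $L$, and let $(t,c_t,a_t,z_t)$, $t=0,\dots,n$, be the path of $S$ in $\mathcal N_L$. Then $c_t=p_S(t)$ for $t\in[n]$, and $z_n=1$ if and only if $S\ndom C_0\cup L$.

The counter $a_t$ never decreases, and it first reaches or passes $j\in[q]$ at a witness against $B_j$. So $a_n=q$ implies statement (b) of Lemma~\ref{lem:ordered}. Conversely, let $t_1\le\dots\le t_q$ be as in statement (c). We show by induction that $a_{t_j}\ge j$. We have $a_{t_j}\ge j-1$, trivially for $j=1$ and by the induction hypothesis otherwise. Equality would contradict the maximality of $a'$ in the definition of the arcs, since $t_j$ is a witness against $B_j$. Hence $a_n=q$.

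By Lemma~\ref{lem:ordered}, we conclude that $a_n=q$ if and only if $S\ndom C_0$ or $L\dom\tau(S)$. If $S\ndom C_0$, then also $z_n=1$, and $S$ is accepted. If $S\dom C_0$, then by Lemma~\ref{lem:residual} we have $z_n=1$ if and only if $\tau(S)\ndom L$. This gives condition (B) for $L=D_h$ and condition (C) for $L\in\E$. The last statement follows from the monotonicity of $\tau$.
\end{proof}

We can now prove the main result. Parts (i) and (ii) together contain \cite[Theorem~1]{DLZ}.

\begin{theorem}
\label{thm:main}
Let $\C$ be any family of $k$ covers for a block-ordered multiple knapsack set $K$.
\begin{enumerate}
\item[(i)] For every $\alpha\in\R^n$, the G-MCI $\alpha^Tx\le\beta^*(\alpha)$ is valid for $\conv(K)$.
\item[(ii)] If $K$ is a TOMKS and $\C$ is a multi-cover, then $\beta^*(\alpha)\le\beta$ for every MCI $\alpha^Tx\le\beta$ of $\C$.
\item[(iii)] If $\C$ is irredundant, then the G-MCIs describe $P(\C)$. More precisely, $\alpha^Tx\le\beta$ is valid for all block-ordered multiple knapsack sets that have $C_1,\dots,C_k$ as covers if and only if $\beta\ge\beta^*(\alpha)$.
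\item[(iv)] The points that satisfy all G-MCIs of $\C$ form a polytope with an explicit extended formulation of size $O((k+e)n^3)$. For a multi-cover the size is $O(kn^3)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:union} and \eqref{eq:beta}, it suffices to show that $S$ is accepted whenever $\chi^S\in X(\C)$. Suppose that (A) fails. By Lemma~\ref{lem:residual}, $\tau(S)$ dominates no $D_h$. So either $\tau(S)$ is strictly dominated by some $D_h$, or it is exceptional and hence dominated by a member of $\E$. Thus (B) or (C) holds.

(ii) We adapt the exchange argument in the proof of \cite[Theorem~1]{DLZ}. Suppose that $\beta^*(\alpha)>\beta$. By integrality, some accepted set $S$ has $\alpha(S)\ge\beta+1$. The set $S\cap C$ is also accepted and has the same value. So we can choose such an $S$ inside $C$, and we choose it with $|C_0\setminus S|$ minimum.

First, we show that $C_0\subseteq S$. Suppose that $j\in C_0\setminus S$, and take $h$ from (M2). If $S$ contains some $\ell\in U\setminus D_h$ with $\ell<j$, then $(S\setminus\{\ell\})\cup\{j\}$ is dominated by $S$ and hence accepted. Its value is at least $\alpha(S)$, which contradicts the choice of $S$. If $S$ contains no such $\ell$, then
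\[
\alpha(C\setminus S)\ge\alpha_j+\alpha(\{\ell\in U\setminus D_h\mid \ell<j\})>\alpha(U\setminus D_h)=\alpha(C\setminus C_h).
\]
This gives $\alpha(S)<\alpha(C_h)\le\beta+1$, again a contradiction.

Therefore $S=C_0\cup T$ with $T=\tau(S)\subseteq U$. Since $\E=\emptyset$, some $D_h$ strictly dominates $T$. Subtracting $p_{D_h\cap T}$ from both profiles gives $D_h\setminus T\dom T\setminus D_h$. So there is an injection $f:T\setminus D_h\to D_h\setminus T$ with $f(\ell)<\ell$, and (M1) gives $\alpha_{f(\ell)}>\alpha_\ell$ for every $\ell\in T\setminus D_h$. As $T\ne D_h$ and $\alpha$ is positive on $U$, we get $\alpha(T)<\alpha(D_h)$. Hence $\alpha(S)<\alpha(C_h)\le\beta+1$, a contradiction.

(iii) Suppose that an accepted set $S$ dominates a member $C_j$ of $\C$. Then $S\dom C_0$ and $\tau(S)\dom D_j$. In case (B), some $D_h$ strictly dominates $D_j$, so $C_h$ strictly dominates $C_j$, contrary to irredundancy. In case (C), an exceptional set dominates $D_j$, which is impossible. Together with the proof of (i), this shows that $S$ is accepted if and only if $\chi^S\in X(\C)$. The statement now follows from \eqref{eq:beta} and Lemma~\ref{lem:union}.

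(iv) By \eqref{eq:beta}, the G-MCIs describe the convex hull of the incidence vectors of the accepted sets. Take the disjoint union of the networks. Add a source with an arc to each start node, and a sink with an arc from each final node. Let $y\ge0$ range over the flows of value one from the source to the sink, and let $x_t$ be the total flow on the arcs with index $t$ and label $1$. The network is acyclic, so these flows are exactly the convex combinations of source-to-sink paths. The vectors $x$ obtained from such paths are exactly the incidence vectors of the accepted sets. Hence the flow system is an extended formulation, and its size is given by Observation~\ref{obs:time}.
\end{proof}

By \cite[Theorem~2]{DLZ}, an E-MCI is valid for every TOMKS that has the given covers. So part (iii) shows that the formulation of size $O(kn^3)$ also implies all E-MCIs of an irredundant multi-cover. The E-MCIs of any other multi-cover are implied by the G-MCIs of its dominance-minimal members, but we do not claim polynomial size in that case.

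\subsection{Illustrative examples}

The first example shows that the improvement is strict already for two covers with the simplest discrepancy family. It remains strict when E-MCIs may be taken from all multi-covers of $K$.

\begin{example}
\label{ex:new}
Let $q\ge2$, $n:=2q+3$ and $H:=[q+1]$. Consider the knapsack set
\[
K:=\{x\in\{0,1\}^n\mid (2q+1)\,x(H)+2q\,x([n]\setminus H)\le 2q(q+1)\}
\]
with one block, and the covers $C_1:=\{q+1\}\cup\{q+4,\dots,n\}$ and $C_2:=[n]\setminus H$. The discrepancy family is $\{\{q+1\},\{q+2,q+3\}\}$. Subsets of $U$ with at most one element are dominated by $D_1$, and the others dominate $D_2$. So $\C=\{C_1,C_2\}$ is a multi-cover, and it is irredundant.

The sets that are not covers are those with at most $q$ elements and the $(q+1)$-element subsets of $C_2$. Every other set dominates $C_1$ or $C_2$, so $K=X(\C)$. By Theorem~\ref{thm:main}(iii),
\begin{equation}
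\label{eq:ex}
(q+1)\,x(H)+q\,x([n]\setminus H)\le q(q+1)
\end{equation}
is a G-MCI of $\C$. It is tight at the $q$-element subsets of $H$ and at the $(q+1)$-element subsets of $C_2$. These give $n$ linearly independent points, so \eqref{eq:ex} defines a facet of $\conv(K)$.

Suppose that $\lambda$ times \eqref{eq:ex}, with $\lambda>0$, is an MCI or an E-MCI of some multi-cover $\C'$ for $K$. Both $\lambda(q+1)$ and $\lambda q$ are integers, so $\lambda\ge1$, and $\chi^{C_2}$ violates the inequality by $\lambda q\ge2$. By (M3), $C_2\notin\C'$. Since $C_2$ dominates no other cover, we get $\chi^{C_2}\in X(\C')$. By Lemma~\ref{lem:union}, some TOMKS contains $\chi^{C_2}$ and has $\C'$ as a multi-cover. The inequality is valid for this TOMKS by \cite[Theorems~1 and~2]{DLZ}, a contradiction.

Nor does \eqref{eq:ex} arise by sequential lifting of a cover inequality, because none of its integral multiples has a coefficient equal to $1$. \hfill$\diamond$
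\end{example}

The next example shows that a single cover can give exponentially many known inequalities.

\begin{example}
Let $n\ge3$ and $K:=\{x\in\{0,1\}^n\mid (n-1)x_1+x_2+\dots+x_n\le n\}$. The set $\{1,n-1,n\}$ is a cover, and every cover dominates it. So its G-MCIs include all the $(1,2)$-configuration inequalities \cite{Padberg}
\[
(|T|-1)\,x_1+x(T)\le|T|,\qquad T\subseteq\{2,\dots,n\},\ |T|\ge2 .
\]
For $|T|\ge3$, the derivation in \cite[Proposition~2]{DLZ} uses an auxiliary item and a separate multi-cover for each $T$. \hfill$\diamond$
\end{example}

One might try to describe $P(\C)$ by a disjunction \cite{Balas98} with one term for each dominance-maximal set in $X(\C)$. The last example shows that this does not give polynomial size.

\begin{example}
Let $k\ge2$ and $n:=3k$, with blocks $\{3h-2,3h-1,3h\}$ for $h\in[k]$. The sets $C_h:=\{3,6,\dots,3k\}\cup\{3h-2\}$ form an irredundant multi-cover. From each block choose either $\{3h-2\}$ or $\{3h-1,3h\}$. These are the two maximal subsets of the block that do not dominate $\{3h-2,3h\}$, and both dominate $\{3h\}$. So all $2^k$ resulting sets are dominance-maximal in $X(\C)$. \hfill$\diamond$
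\end{example}

\section{Facet-defining Inequalities and Formulation Size}
\label{sec:facet}

In this section we show that G-MCIs give every facet of $\conv(K)$, and we determine how large a description of $P(\C)$ can be.

\begin{corollary}
\label{cor:hull}
Let $K\ne\{0,1\}^n$ be a block-ordered multiple knapsack set, and let $\C$ consist of its $k$ dominance-minimal covers. Then every facet-defining inequality of $\conv(K)$ is a G-MCI of $\C$. If $\C$ is a multi-cover, then $\conv(K)$ has an extended formulation of size $O(kn^3)$.
\end{corollary}

\begin{proof}
The family $\C$ is irredundant, and a set is a cover exactly when it dominates a member of $\C$. So $K=X(\C)$, and parts (iii) and (iv) of Theorem~\ref{thm:main} apply.
\end{proof}

For comparison, the sets whose convex hull is described in \cite[Theorem~5]{DLZ} have $k\le2$ and $e=0$.

Theorem~\ref{thm:main} describes $P(\C)$ in polynomial size when $\C$ is an irredundant multi-cover. The next theorem shows that neither of these two assumptions can be dropped.

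\begin{theorem}
\label{thm:size}
For every family $\C$ of $k$ covers, $P(\C)$ has an extended formulation of size $O(2^kn^2)$. Conversely, for every $k\ge9$ there is a family $\C$ of at most $k$ covers for a TOMKS with $n=O(k^3)$ such that every extended formulation of $P(\C)$ has size $2^{\Omega(k)}$. This family can be chosen to be irredundant. Alternatively, it can be chosen to be a multi-cover.
\end{theorem}

The proof is in Appendix~\ref{app:size}.

\section{Separation and Recognition Problems}
\label{sec:sep}

We first separate a point $\tilde x\in\mathbb{Q}^n$ from the G-MCIs of a given family. Delete from each network the nodes that cannot be reached from its start node, and introduce a variable $\pi_v$ for each remaining node $v$. Consider the linear program
\begin{equation}
\label{eq:sep}
\tag{Sep}
\begin{aligned}
\max\quad & \alpha^T\tilde x-\beta\\
\text{s.t.}\quad & \pi_v=0 && \text{for every start node } v,\\
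& \pi_w\ge\pi_v+\xi\alpha_t && \text{for every arc $(v,w)$ with index $t$ and label $\xi$},\\
& \beta\ge\pi_v && \text{for every final node } v,\\
& -1\le\alpha_t\le1 && \text{for every } t\in[n].
\end{aligned}
\end{equation}

\begin{proposition}
Some G-MCI of $\C$ is violated by $\tilde x$ if and only if \eqref{eq:sep} has positive optimal value, and then an optimal solution gives such a G-MCI. In particular, the G-MCIs of a given multi-cover can be separated in polynomial time.
\end{proposition}

\begin{proof}
Adding the constraints along a longest path gives $\beta\ge\beta^*(\alpha)$. The value $\beta=\beta^*(\alpha)$ is attained by letting $\pi_v$ be the largest length of a path from the start node to $v$. Since $\beta^*$ is positively homogeneous, the bounds on $\alpha$ only fix the scale. By Observation~\ref{obs:time}, the linear program has polynomial size when $e=0$.
\end{proof}

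Next we turn to the conjecture in \cite[Section~5]{DLZ} that it is NP-hard to recognize multi-covers. The problem lies in coNP, since an exceptional set certifies a negative answer. We therefore read the conjecture as hardness under Turing reductions, which the following theorem implies.

\begin{theorem}
\label{thm:conp}
It is coNP-complete to decide whether a given family of covers for a TOMKS is a multi-cover. This holds even for the knapsack set $\{x\in\{0,1\}^n\mid x([n])\le1\}$.
\end{theorem}

The proof is in Appendix~\ref{app:conp}. The hard instances contain covers that dominate one another. By the next result, proved in Appendix~\ref{app:dual}, this is unavoidable unless every problem in NP has a quasi-polynomial algorithm. The same result supplies the input of Algorithm~\ref{alg:gmci} for any irredundant family.

\begin{proposition}
\label{prop:dual}
Let $\C$ be irredundant. One can decide whether $\C$ is a multi-cover in time $(n+k)^{O(\log(n+k))}$, and one can compute $\E$ in time $(n+k+e)^{O(\log(n+k+e))}$.
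\end{proposition}

Lastly, a partition into chains ignores comparisons between columns in different blocks. If all comparisons are used, then Theorem~\ref{thm:main}(iii) has no polynomial-time analogue unless $\mathrm P=\mathrm{NP}$, even for one cover.

\begin{proposition}
\label{prop:poset}
The following problem is coNP-hard. Given a partial order $\succeq$ on $[n]$, a set $C\subseteq[n]$ and an inequality $\alpha^Tx\le\beta$, decide whether the inequality is valid for every multiple knapsack set that has $C$ as a cover and satisfies $A_{\cdot i}\ge A_{\cdot j}$ whenever $i\succeq j$.
\end{proposition}

The proof is in Appendix~\ref{app:poset}.

\section{Conclusion}

We have extended the validity theorem for MCIs to arbitrary covers of arbitrary multiple knapsack sets. For irredundant families the resulting inequalities are the strongest that the covers and the order within the blocks allow. For multi-covers they are all enforced by one linear system of polynomial size. We have not addressed how to choose a good family of covers for a given fractional point, and we have not tested the inequalities numerically. Both are natural next steps.

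\begin{thebibliography}{99}

\bibitem{Balas75} Balas, E.: Facets of the knapsack polytope. Math. Program. \textbf{8}, 146--164 (1975)

\bibitem{Balas98} Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. \textbf{89}, 3--44 (1998)

\bibitem{BBEW} Becker, B., Behle, M., Eisenbrand, F., Wimmer, R.: BDDs in a branch and cut framework. In: WEA 2005, LNCS 3503, pp. 452--463. Springer (2005)

\bibitem{DLZ} Del Pia, A., Linderoth, J., Zhu, H.: Multi-cover inequalities for totally-ordered multiple knapsack sets: theory and computation. Math. Program. \textbf{197}, 847--875 (2023). arXiv:2106.00301

\bibitem{Elbassioni} Elbassioni, K.: On dualization over distributive lattices. Discrete Math. Theor. Comput. Sci. \textbf{24}(2) (2022). arXiv:2006.15337

\bibitem{GJ} Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)

\bibitem{HJP} Hammer, P.L., Johnson, E.L., Peled, U.N.: Facet of regular 0-1 polytopes. Math. Program. \textbf{8}, 179--206 (1975)

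\bibitem{survey} Hojny, C., Gally, T., Habeck, O., L\"uthen, H., Matter, F., Pfetsch, M.E., Schmitt, A.: Knapsack polytopes: a survey. Ann. Oper. Res. \textbf{292}, 469--517 (2020)

\bibitem{HR} Hojny, C., Roy, C.: Computational aspects of lifted cover inequalities for knapsacks with few different weights. arXiv:2412.14919 (2024)

\bibitem{LS} Laurent, M., Sassano, A.: A characterization of knapsacks with the max-flow--min-cut property. Oper. Res. Lett. \textbf{11}, 105--110 (1992)

\bibitem{MRC} Martin, R.K., Rardin, R.L., Campbell, B.A.: Polyhedral characterization of discrete dynamic programming. Oper. Res. \textbf{38}, 127--138 (1990)

\bibitem{McCormick} McCormick, S.T.: A combinatorial approach to some sparse matrix problems. Ph.D. thesis, Stanford University (1983)

\bibitem{Padberg} Padberg, M.W.: $(1,k)$-configurations and facets for packing problems. Math. Program. \textbf{18}, 94--99 (1980)

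\bibitem{PR} Polym\'eris, A., Riquelme, F.: On the complexity of the decisive problem in simple, regular and weighted games. arXiv:1303.7122 (2013)

\bibitem{Rothvoss} Rothvoss, T.: The matching polytope has exponential extension complexity. J. ACM \textbf{64}(6), Article 41 (2017)

\bibitem{Wolsey} Wolsey, L.A.: Faces for a linear inequality in 0-1 variables. Math. Program. \textbf{8}, 165--178 (1975)

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:size}}
\label{app:size}

We use the following result.

\begin{theorem}[Rothvoss \cite{Rothvoss}]
\label{thm:rothvoss}
For even $\nu$, every extended formulation of the perfect matching polytope of the complete graph on $\nu$ vertices has size $2^{\Omega(\nu)}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
For the upper bound, take a network with nodes $(t,c,Q)$, where $0\le c\le t\le n$ and $Q\subseteq[k]$. Along an arc with index $t$, update $c$ to $c'$ as in Section~\ref{sec:gmci}, and add to $Q$ every $h$ with $c'<p_{C_h}(t)$. The paths from $(0,0,\emptyset)$ to the nodes $(n,c,[k])$ correspond to the points of $X(\C)$. The flow formulation in the proof of Theorem~\ref{thm:main}(iv) then has size $O(2^kn^2)$.

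For the lower bound, we construct a face of $P(\C)$ that maps onto a perfect matching polytope. Let $\nu\ge4$ be the largest even number with $2\nu+1\le k$. Put $r:=\nu/2$, $N:=\binom{\nu}{2}$ and $n:=3Nr$, and use one block. Identify the edges of the complete graph on $\nu$ vertices with the numbers in $[N]$.

Cut $[n]$ into $r$ segments of length $3N$, and write a set $S\subseteq[n]$ as $(S^1,\dots,S^r)$, where $S^i:=\{t\in[3N]\mid 3N(i-1)+t\in S\}$. Call $S$ \emph{balanced} if $|S^i|=2N$ for all $i$. For balanced $S$ and $T$, we have $S\dom T$ if and only if $S^i\dom T^i$ for all $i$.

Let $Y\subseteq[3N]$ have $2N$ elements. We say that $Y$ has \emph{type} $f\in[N]$ if $[2N]\setminus Y=\{f,\dots,2f-1\}$. Every type occurs, since $Y$ can be completed with $f$ of the last $N$ indices. Put
\[
\omega(Y):=\sum_{t\in[2N]\setminus Y}\log_2\frac{t+1}{t},\qquad Z:=[3N]\setminus\{2,4,\dots,2N\},\qquad Z_0:=[3N]\setminus[N].
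\]
Every such $Y$ dominates $Z_0$.

\begin{claim}
\label{cl:type}
If $Y\ndom Z$, then $\omega(Y)\ge1$. Moreover, $Y$ has a type if and only if $Y\ndom Z$ and $\omega(Y)=1$.
\end{claim}

\noindent\emph{Proof of claim.}
The set $Z$ omits $\min\{\lfloor t/2\rfloor,N\}$ elements of $[t]$, and $Y$ omits $N$ elements in all. So if $t$ is a witness of $Y$ against $Z$, then $f:=\lfloor t/2\rfloor+1\le N$, and $Y$ omits at least $f$ elements of $[t]\subseteq[2f-1]$. The terms of $\omega$ are positive and strictly decreasing. Hence
\[
\omega(Y)\ge\sum_{j=f}^{2f-1}\log_2\frac{j+1}{j}=1,
\]
with equality only if $Y$ has type $f$. Conversely, if $Y$ has type $f$, then $\omega(Y)=1$, and $2f-1$ is a witness against $Z$. \hfill$\diamond$

\medskip
For a vertex $v$, consider all sets whose type is an edge not incident with $v$. The pointwise minimum of their profiles is the profile of a set $W_v\subseteq[3N]$ with $2N$ elements.

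\begin{claim}
\label{cl:vertex}
Let $Y$ have type $f$. Then $Y\ndom W_v$ if and only if $f$ is incident with $v$.
\end{claim}

\noindent\emph{Proof of claim.}
If $f$ is not incident with $v$, then $Y\dom W_v$ by definition. Suppose that it is. A set of type $f'\ne f$ omits at most $f-1$ elements of $[2f-1]$. Therefore $p_{W_v}(2f-1)\ge f>p_Y(2f-1)$. \hfill$\diamond$

\medskip
Let $\C$ consist of the following sets, of which there are at most $2\nu$:
\begin{enumerate}
\item for each $i\in[r]$, the set of the $2Ni+1$ largest elements of $[3Ni]$;
\item for each $i\in[r]$, the set $(Z_0,\dots,Z_0,Z,Z_0,\dots,Z_0)$ with $Z$ in segment $i$;
\item for each vertex $v$, the set $(W_v,\dots,W_v)$.
\end{enumerate}
All of them are covers for the TOMKS defined by $x([n])\le1$.

By \eqref{eq:J}, applied with $[n]$ in place of $U$, a set $S$ dominates no member of the first kind exactly when $|S\cap[3Ni]|\le2Ni$ for all $i$. So the inequalities $x([3Ni])\le2Ni$ are valid for $P(\C)$. Setting them to equality gives a face $F_1$, whose vertices are the balanced sets in $X(\C)$.

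A balanced set $S$ dominates no member of the second kind exactly when $S^i\ndom Z$ for all $i$. Each $\omega(S^i)$ is an affine function of $\chi^S$, and by Claim~\ref{cl:type} it is at least $1$ on $F_1$. Setting these $r$ functions equal to $1$ gives a face $F_2$ of $F_1$. By Claims~\ref{cl:type} and~\ref{cl:vertex}, the vertices of $F_2$ are exactly the balanced sets in which each $S^i$ has a type $f_i$ and each vertex of the graph is incident with some $f_i$. Since $r=\nu/2$, the last condition says that $\{f_1,\dots,f_r\}$ is a perfect matching.

The vectors $\chi^{\{f,\dots,2f-1\}}\in\R^{2N}$, $f\in[N]$, are linearly independent, because their first nonzero coordinates are distinct. Let $\Lambda:\R^{2N}\to\R^N$ be a linear map that sends them to the corresponding unit vectors. The affine map given by $\chi^S\mapsto\sum_{i=1}^r\Lambda\chi^{[2N]\setminus S^i}$ sends $F_2$ onto the perfect matching polytope. Passing to a face or to an affine image does not increase the least size of an extended formulation. So Theorem~\ref{thm:rothvoss} gives the bound $2^{\Omega(k)}$.

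Finally, neither of the following operations changes $P(\C)$. Keeping only the dominance-minimal members makes the family irredundant. Adding the union of all members makes it a multi-cover, because its discrepancy set $U$ dominates every subset of $U$.
\end{proof}

\section{Proof of Theorem~\ref{thm:conp}}
\label{app:conp}

The embedding $\phi$ below, and the idea of handling the sets outside its image by a few auxiliary sets, are due to Polym\'eris and Riquelme \cite[Section~5]{PR}. They used them to show that recognizing strong regular games from their shift-minimal winning coalitions is coNP-complete.

\begin{proof}
We have already noted membership in coNP. We reduce from the NP-complete problem \textsc{Set Splitting} \cite[Problem SP4]{GJ}. Given a family $\mathcal H$ of subsets of $[N]$, it asks for a set $Y\subseteq[N]$ that \emph{splits} $\mathcal H$, meaning that every member meets both $Y$ and $[N]\setminus Y$. We may assume that $\mathcal H$ is nonempty and that its members have at least two elements. By taking two disjoint copies, we may also assume that $N\ge4$ and that each member is disjoint from some other member.

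Let $\mathcal F$ consist of the members of $\mathcal H$ and their complements. Then $Y$ splits $\mathcal H$ if and only if $Y$ is incomparable under inclusion with every member of $\mathcal F$. Indeed, splitting a member $H$ means that $Y\not\supseteq H$ and $Y\not\subseteq[N]\setminus H$. Splitting a member disjoint from $H$ implies in addition that $Y\not\subseteq H$ and $Y\not\supseteq[N]\setminus H$.

Put $n:=2N$ and use one block. For $Y\subseteq[N]$ and $i\in[N]$, let
\[
\phi(Y):=\{2j-1\mid j\in Y\}\cup\{2j\mid j\in[N]\setminus Y\},\qquad G_i:=\{i,\dots,2i\}.
\]
The image of $\phi$ consists of the sets $T$ with $p_T(2i)=i$ for all $i\in[N]$. We have $\phi(Y)\dom\phi(Y')$ if and only if $Y\supseteq Y'$, and $\phi$ commutes with complementation. Note also that complementation reverses dominance.

Let $\C$ consist of the sets $\phi(F)$ for $F\in\mathcal F$, and of the sets $G_i$ and $[n]\setminus G_i$ for $i\in[N]$. Each member has at least two elements, so it is a cover for $x([n])\le1$. The family is closed under complementation, so $C_0=\emptyset$ and $U=[n]$. By \eqref{eq:J} and complementation,
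\[
T\dom G_i\iff p_T(2i)>i,\qquad [n]\setminus G_i\dom T\iff p_T(2i)<i .
\]
Hence every exceptional set has the form $\phi(Y)$, and no $\phi(Y)$ dominates any $G_i$. Also $G_i\ndom\phi(Y)$, because $|G_i|<N$ for $i\le2$ and $p_{G_i}(2)=0$ for $i\ge3$. So every $\phi(Y)$ is incomparable with every $G_i$ and, by complementation, with every $[n]\setminus G_i$.

It follows that $\phi(Y)$ is exceptional if and only if $Y$ splits $\mathcal H$. Thus $\C$ is a multi-cover if and only if $\mathcal H$ cannot be split.
\end{proof}

\section{Proof of Proposition~\ref{prop:dual}}
\label{app:dual}

We use the following form of \cite[Corollary~1]{Elbassioni}.

\begin{theorem}[Elbassioni]
\label{thm:elb}
Let a distributive lattice be given by its poset of $d$ join-irreducible elements. Let $\mathcal A$ and $\mathcal B$ be antichains such that no element of $\mathcal A$ is less than or equal to an element of $\mathcal B$, and put $\sigma:=|\mathcal A|+|\mathcal B|$. In time $\sigma^{O(\log\sigma)}d^{O(1)}$ one can find an element that is neither greater than or equal to a member of $\mathcal A$ nor less than or equal to a member of $\mathcal B$, or decide that there is none.
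\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Profiles are closed under pointwise maximum and minimum, so the subsets of $U$ form a distributive lattice under dominance. By \eqref{eq:J}, its join-irreducible elements are the sets $J_{u,s}$, of which there are at most $n^2$.

Call $T\subseteq U$ \emph{free} if it dominates no $D_h$. Start with $\mathcal A:=\{D_1,\dots,D_k\}$ and $\mathcal B:=\emptyset$, and apply Theorem~\ref{thm:elb} repeatedly. Each set that is returned is free. Raise it to a maximal free set by joining it greedily with sets $J_{u,s}$, and add the result to $\mathcal B$. This lists all maximal free sets, one for each successful call.

A free set that dominates an exceptional set is exceptional. Hence $\E$ consists of the maximal free sets that are exceptional. Every other maximal free set is strictly dominated by some $D_h$. By irredundancy, all sets strictly dominated by $D_h$ are free, so such a set is an immediate predecessor of $D_h$. In a distributive lattice, an element has no more immediate predecessors than there are join-irreducible elements. Thus the list has at most $kn^2+e$ members, and if $e>0$, one of the first $kn^2+1$ is exceptional. Both time bounds follow.
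\end{proof}

\section{Proof of Proposition~\ref{prop:poset}}
\label{app:poset}

We adapt Stockmeyer's reduction for finding a smallest circuit of a transversal matroid, which is reported in \cite{McCormick}.

\begin{proof}
Call $I\subseteq[n]$ \emph{closed} if $j\in I$ and $i\succeq j$ imply $i\in I$. A point $\chi^S$ lies in one of the multiple knapsack sets under consideration if and only if $|S\cap I|<|C\cap I|$ for some closed $I$. For sufficiency, use the single constraint $x(I)\le|C\cap I|-1$. For necessity, take a row $a$ of $A$ with $a(S)<a(C)$. This row is the sum of the incidence vectors of the closed sets $\{i\mid a_i\ge\ell\}$, $\ell=1,2,\dots$, so one of these sets has the required property.

We reduce from \textsc{Clique} \cite{GJ}. Let $(V,F)$ be a graph with at least one edge, let $q\ge4$, and put $M:=\binom q2$. The items are the vertices, the edges, and a set $W$ of $M-q-1$ further elements. Each edge lies below its two ends and below all of $W$, and there are no other strict relations. Let $C:=F$. Let $\alpha$ equal $1$ on $F$ and $M+1$ on $V\cup W$, and put $\beta:=\alpha([n])-M-1$.

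A point $\chi^S$ violates the inequality exactly when $[n]\setminus S$ is a set of at most $M$ edges. For such $S$, the condition $|S\cap I|<|C\cap I|$ reads $|I\cap(V\cup W)|<|I\setminus S|$. So the inequality fails for one of the knapsack sets if and only if there is a nonempty set $F'\subseteq F$, with $v$ endpoints in all, such that
\[
v+|W|<|F'|\le M .
\]
The edge set of a clique on $q$ vertices satisfies this. Conversely, these inequalities give $v\le q$ and $\binom v2-v\ge|F'|-v\ge\binom q2-q$. The function $\binom v2-v$ is strictly increasing for $v\ge2$, so $v=q$ and $|F'|=M$. Hence $F'$ is the edge set of a clique on $q$ vertices.
\end{proof}

\end{document}
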